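\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\worm}{\mathcal{W}}
\newcommand{\noedges}{\mathbf{0}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\mix}{t_{\mathrm{mix}}}
\newcommand{\rel}{t_{\mathrm{rel}}}
\DeclareMathOperator{\var}{var}

\begin{document}
\title{A short proof that the Ising worm process is rapidly mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Collevecchio, Garoni, Hyndman and Tokarev on rapid mixing of the Ising worm process. The proof uses no cycle decomposition, no encoding of paths and no congestion theorem. On a graph with $n$ vertices, $m$ edges and maximum degree $\Delta$, it lowers their bound on the relaxation time from $4\Delta mn^4$ to $4\Delta mn^2$. A separate refinement gives $8\Delta n^2$, which is the correct worst-case order for graphs of bounded degree.
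\end{abstract}

\section{Introduction}
On a finite graph $G=(V,E)$, the zero-field ferromagnetic Ising model at inverse temperature $\beta>0$ gives each $\sigma\in\{-1,1\}^V$ a probability proportional to
\[
\prod_{ij\in E}(1+x\sigma_i\sigma_j),\qquad x=\tanh\beta .
\]
Expanding the product expresses the susceptibility and the two-point function through subgraphs with at most two vertices of odd degree. The \emph{worm process} of Prokof'ev and Svistunov~\cite{PS} samples such subgraphs by moving the odd vertices one step at a time. Its efficiency is governed by its relaxation time $\rel$, the inverse of its absolute spectral gap. The basic result is the following, in which $\mix$ is the mixing time and $\noedges$ is the empty subgraph.

\begin{theorem}[Collevecchio, Garoni, Hyndman and Tokarev~\cite{CGHT}]\label{thm:old}
On a connected graph with $n$ vertices, $m\ge1$ edges and maximum degree $\Delta$, the worm process has $\rel\le4\Delta mn^4$, and for $\delta\in(0,1)$,
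\[
\mix(\noedges,\delta)\le4\Big[\log2+\frac{\log\delta^{-1}}{m}\Big]\Delta m^2n^4,
\qquad
\mix(\delta)\le4\Big[\log\frac2x+\frac{\log2\delta^{-1}}{m}\Big]\Delta m^2n^4 .
\]
\end{theorem}

The proof in~\cite{CGHT} follows the canonical path method of Jerrum and Sinclair~\cite{JS}. It decomposes the symmetric difference of two states into a path and an ordered list of oriented cycles, and unwinds these in turn. It then encodes the pairs of states routed through a given transition by subgraphs with up to four odd vertices, and shows that the encoding is injective. The resulting congestion bound is inserted into a theorem of Schweinsberg~\cite{Sch}. The other analyses of worm processes known to us~\cite{GuoJ,GolJ,TBP} also rest on canonical paths, as does McQuillan's treatment of related chains~\cite{McQ}. For the random-cluster Glauber process, Feng, Guo and Zhang~\cite{FGZ} recently avoided congestion by working directly with the cycles of the symmetric difference. Their inequality concerns the covariance of an increasing function with the number of edges, and is applied through the monotonicity of that process.

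In this article we prove Theorem~\ref{thm:old}, with $n^2$ in place of $n^4$, by a direct computation. We organize it by the symmetric difference $D$ of two states, and not by the transition being used. Once $D$ is fixed, flipping edges of $D$ is a translation which preserves the weight of the pair, so there is nothing to encode or decode. The structure of $D$ plays no role either: we need only that one of its edges can be deleted without leaving the state space. The final sum over $D$ costs a factor $n^2$, for the location of its odd vertices.

Several ingredients are borrowed. The invariance of the weight of a pair is the identity underlying the encoding in~\cite{JS}, and, as in any path argument, we apply the Cauchy--Schwarz inequality to a telescoping sum. Comparing arbitrary states with even subgraphs only is the choice made in~\cite{CGHT}, following~\cite{Sch,JSV}; the elementary variance bound which permits it appears in~\cite[Corollary~9]{CVY}. Dismantling a state edge by edge is the usual reason given for ergodicity of the worm process~\cite{Wol}. The sources of the refinement are given in Section~\ref{sec:sharp}.

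\subsection{Outline}
Notation is fixed in Section~\ref{sec:prelim}, and the results are stated in Section~\ref{sec:results}. Section~\ref{sec:def} defines the process and proves two elementary estimates. Section~\ref{sec:proof} contains the proof of rapid mixing. Section~\ref{sec:sharp}, which is not needed for Theorem~\ref{thm:old}, removes the factor $m$ from the relaxation time.

\subsection{Preliminaries}\label{sec:prelim}
Throughout, $G=(V,E)$ is a finite connected simple graph with $n$ vertices, $m\ge1$ edges, degrees $d(v)$ and maximum degree $\Delta$, and $x\in(0,1)$. For $A\subseteq E$, we write $\partial A$ for the set of vertices of odd degree in $(V,A)$. Counting degrees modulo $2$ gives
\[
\partial(A\sd B)=\partial A\sd\partial B .
\]
We abbreviate $A\sd\{e\}$ and $A\cup\{e\}$ to $A\sd e$ and $A\cup e$.

Let $P$ be a transition matrix on a finite set, reversible with respect to a positive distribution $\pi$, and lazy, meaning that its diagonal entries are at least $1/2$. Let $\mix(A,\delta)$ be the first time $t$ at which the total variation distance $\|P^t(A,\cdot)-\pi\|$ is at most $\delta$, and let $\mix(\delta)=\max_A\mix(A,\delta)$. The Dirichlet form of $P$ is
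\[
\sE(f)=\frac12\sum_{A,A'}\pi(A)P(A,A')\,[f(A)-f(A')]^2 .
\]
We use two textbook facts; see~\cite[Chapters~12 and~13]{LPW} and~\cite[Proposition~3]{DS}. If $\var_\pi(f)\le T\,\sE(f)$ for every real function $f$, then $P$ is irreducible with $\rel\le T$, and
\begin{equation}\label{eq:tv}
\|P^t(A,\cdot)-\pi\|\le\frac{\exp(-t/T)}{2\sqrt{\pi(A)}} .
\end{equation}

\subsection{Statement of main results}\label{sec:results}
Each bound in the next theorem implies the corresponding bound in Theorem~\ref{thm:old}.

\begin{theorem}\label{thm:main}
Let $T=4\Delta mn^2$. For every $x\in(0,1)$, the worm process~\eqref{eq:P} on $G$ has $\rel\le T$, and for $\delta\in(0,1)$,
\[
\mix(\noedges,\delta)\le T\big[m\log2+\log\delta^{-1}\big],
\qquad
\mix(\delta)\le T\big[m\log(2/x)+\log\delta^{-1}\big].
\]
\end{theorem}

\begin{theorem}\label{thm:sharp}
The conclusions of Theorem~\ref{thm:main} also hold with $T=8\Delta n^2$.
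\end{theorem}

\section{The PS measure and the worm process}\label{sec:def}
\subsection{High temperature expansion}
For $U\subseteq V$, let $\sC_U=\{A\subseteq E:\partial A=U\}$, and write $\sC_0=\sC_\emptyset$ for the set of even subgraphs. Let $\lambda(A)=x^{|A|}$, extend $\lambda$ additively to families of edge sets, and put $Z_0=\lambda(\sC_0)$. The weight of a pair of subgraphs with symmetric difference $D$ is
\[
w_D(A):=\lambda(A)\,\lambda(A\sd D)=x^{|D|+2|A\setminus D|}.
\]
Thus \emph{$w_D(A)$ does not change when edges of $D$ are added to or deleted from $A$}.

\begin{lemma}\label{lem:sum}
For all $A\subseteq E$ and $U\subseteq V$, we have $\sum_{D\in\sC_U}w_D(A)\le Z_0\,\lambda(A)$.
\end{lemma}
\begin{proof}
The sum equals $\lambda(A)\lambda(\sC_W)$, where $W=U\sd\partial A$. Expanding the product over edges gives the classical identity
\[
\lambda(\sC_W)=2^{-n}\sum_{\sigma\in\{-1,1\}^V}\ \prod_{v\in W}\sigma_v\prod_{ij\in E}(1+x\sigma_i\sigma_j),
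\]
because the term indexed by $B\subseteq E$ survives the sum over $\sigma$ exactly when $\partial B=W$. The product over edges is positive, so the right side is largest when $W=\emptyset$.
\end{proof}

\subsection{Prokof'ev--Svistunov measure}
Let $\sC_2$ be the family of edge sets with exactly two odd vertices, and let $\worm=\sC_0\cup\sC_2$. The Prokof'ev--Svistunov (PS) measure on $\worm$ is
\[
\pi(A)=\frac{\psi(A)\lambda(A)}{Z},\qquad
\psi(A)=\begin{cases}n,&A\in\sC_0,\\2,&A\in\sC_2,\end{cases}
\]
where $Z$ is the normalizing constant. For $u,v\in V$, put $\sC_{uv}=\sC_{\{u\}\sd\{v\}}$, so that $\sC_{uu}=\sC_0$. Then $\psi(A)$ is the number of ordered pairs $(u,v)\in V^2$ with $A\in\sC_{uv}$.

Since $2\le n\le m+1\le2^m$, we have $Z\le n2^m\le4^m$, and hence
\begin{equation}\label{eq:pimin}
\sqrt{\pi(A)}\ge2^{-m}x^{|A|},\qquad A\in\worm .
\end{equation}

\subsection{Worm process}
The worm process picks a uniformly random odd vertex, or a uniformly random vertex if none is odd, and proposes to flip a uniformly random edge at that vertex. We use the lazy Metropolis version of~\cite{CGHT}. If $uv\in E$ and both $A$ and $A'=A\sd uv$ lie in $\worm$, then
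\begin{equation}\label{eq:P}
P(A,A')=
\begin{cases}
\dfrac{x^{\mathbf 1(uv\notin A)}}{2n}\Big(\dfrac1{d(u)}+\dfrac1{d(v)}\Big),&A\in\sC_0,\\[2.5ex]
\dfrac{x^{\mathbf 1(uv\notin A)}}{4}\Big(\dfrac1{d(u)}+\dfrac1{d(v)}\Big),&A'\in\sC_0,\\[2.5ex]
\dfrac1{4d(u)}\min\Big(1,\dfrac{d(u)}{d(v)}\,x^{|A'|-|A|}\Big),&A,A'\in\sC_2,\ u\in\partial A .
\end{cases}
\end{equation}
These cases are exhaustive, since $A,A'\in\sC_2$ forces exactly one end of the edge to lie in $\partial A$. There are no other moves. The off-diagonal entries in each row sum to at most $1/2$, so $P$ is lazy.

\begin{lemma}\label{lem:cap}
The matrix $P$ is reversible with respect to $\pi$. If $A,A\sd e\in\worm$, then
\[
\lambda(A\cup e)\le2\Delta Z\,\pi(A)P(A,A\sd e),
\]
and the factor $2$ may be omitted if $A$ or $A\sd e$ is even.
\end{lemma}
\begin{proof}
Let $e=uv$ and $A'=A\sd e$. By~\eqref{eq:P}, the quantity $Z\pi(A)P(A,A')$ equals
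\[
\frac{\lambda(A\cup e)}2\Big(\frac1{d(u)}+\frac1{d(v)}\Big)
\qquad\text{or}\qquad
\frac12\min\Big(\frac{\lambda(A)}{d(u)},\frac{\lambda(A')}{d(v)}\Big),
\]
in the first two cases and in the third case respectively. Both expressions are symmetric under exchanging $(A,u)$ with $(A',v)$. The bounds follow from $d(u),d(v)\le\Delta$ and $\min(\lambda(A),\lambda(A'))=\lambda(A\cup e)$.
\end{proof}

\section{Proof of rapid mixing}\label{sec:proof}
Theorem~\ref{thm:main} reduces to the following Poincar\'e inequality.

\begin{lemma}\label{lem:poincare}
Every $f:\worm\to\RR$ satisfies $\var_\pi(f)\le4\Delta mn^2\,\sE(f)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:poincare} gives $\rel\le T$. For $A\in\worm$, take $t=\lfloor T\log(2^mx^{-|A|}\delta^{-1})\rfloor$. By~\eqref{eq:tv} and~\eqref{eq:pimin}, and since $T\ge2$,
\[
\|P^t(A,\cdot)-\pi\|\le\tfrac12\exp(1/T)\,\delta\le\delta .
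\]
The two mixing time bounds follow from $|\noedges|=0$ and $|A|\le m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poincare}]
For $A\subseteq E$ and $e\in E$, let $g(A,e)=[f(A)-f(A\sd e)]^2$ if $A$ and $A\sd e$ both lie in $\worm$, and $g(A,e)=0$ otherwise. For $S,D\in\worm$ with $S\subseteq D$, let
\[
q_D(S)=\sum_{F\in\sC_0}w_D(F)\,[f(F\sd S)-f(F)]^2 .
\]

The variance is the least mean square distance from a constant. Hence, for each $F\in\sC_0$,
\[
Z\var_\pi(f)\le\sum_{u,v\in V}\ \sum_{I\in\sC_{uv}}\lambda(I)\,[f(I)-f(F)]^2 .
\]
Substitute $I=F\sd D$, multiply by $\lambda(F)$ and sum over $F$, to obtain
\begin{equation}\label{eq:var}
Z_0Z\var_\pi(f)\le\sum_{u,v\in V}\ \sum_{D\in\sC_{uv}}q_D(D).
\end{equation}

Now fix $D\in\worm$. From any nonempty member of $\worm$ we can delete an edge and stay in $\worm$: delete an edge at an odd vertex if there is one, and any edge otherwise. So the edges of $D$ can be listed as $e_1,\dots,e_k$ in such a way that every $S_i=\{e_1,\dots,e_i\}$ lies in $\worm$. For even $F$, every $F\sd S_i$ then lies in $\worm$ too. Telescoping and the Cauchy--Schwarz inequality give
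\begin{equation}\label{eq:tel}
q_D(S_k)\le k\sum_{i=1}^k\sum_{F\in\sC_0}w_D(F)\,g(F\sd S_i,e_i)
=k\sum_{i=1}^k\ \sum_{A\in\sC_{\partial S_i}}w_D(A\cup e_i)\,g(A,e_i).
\end{equation}
For the equality we put $A=F\sd S_i$, and noted that $F$ and $A\cup e_i$ agree outside $D$. Since $S_k=D$, $k\le m$ and the $e_i$ are distinct,
\[
q_D(D)\le m\sum_{e\in E}\sum_{A\subseteq E}w_D(A\cup e)\,g(A,e).
\]

Insert this into~\eqref{eq:var}. Applying Lemma~\ref{lem:sum} to the sum over $D$, for each of the $n^2$ pairs $(u,v)$, and then applying Lemma~\ref{lem:cap}, we conclude that
\[
Z_0Z\var_\pi(f)\le mn^2Z_0\sum_{e\in E}\sum_{A\subseteq E}\lambda(A\cup e)\,g(A,e)\le4\Delta mn^2\,Z_0Z\,\sE(f).\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}, and therefore of Theorem~\ref{thm:old}.

\section{A sharper relaxation time bound}\label{sec:sharp}
The factor $m$ arose from applying~\eqref{eq:tel} to all of $D$ at once. To remove it, we treat the cycles of $D$ one at a time and average over the starting point of each. This averaging is used for matchings by Chen, Guo, Vigoda and Yang~\cite[Section~5.6]{CGVY}, who also handle the open path separately from the cycles. We combine the cycles by the quadrilateral inequality, as in Enflo's inequality for the cube~\cite{Enf}.

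We keep $f$, $g$ and $q_D$ from Section~\ref{sec:proof}. For $a\in V$ and $e=bc\in E$, put
\[
r_D(a,e)=\sum_{A\in\sC_{ab}}w_D(A\cup e)\,g(A,e),
\qquad
r(a,e)=\sum_{A\in\sC_{ab}}\lambda(A\cup e)\,g(A,e).
\]
It does not matter which end of $e$ is called $b$, because $A\mapsto A\sd e$ is a bijection from $\sC_{ab}$ to $\sC_{ac}$ which preserves the summands.

\begin{lemma}\label{lem:sharp}
If $u,v\in V$ and $D\in\sC_{uv}$, then
\[
q_D(D)\le2n\sum_{e\in E}r_D(u,e)+2\sum_{a\in V}\sum_{e\in E}r_D(a,e).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Suppose $A,A\sd e\in\worm$. Let $N(A,e)$ be the number of pairs $(a,b)$ such that $b$ is an end of $e$ and $A\in\sC_{ab}$. It equals $2$ if $A$ or $A\sd e$ is even, and $1$ otherwise. Summing over all such $(A,e)$ and using Lemma~\ref{lem:cap},
\[
\sum_{a,e}r(a,e)=\frac12\sum_{A,e}N(A,e)\,\lambda(A\cup e)\,g(A,e)\le2\Delta Z\,\sE(f).
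\]
Lemma~\ref{lem:sum} gives $\sum_{D\in\sC_{uv}}r_D(a,e)\le Z_0\,r(a,e)$. Therefore~\eqref{eq:var} and Lemma~\ref{lem:sharp} yield
\[
Z\var_\pi(f)\le\sum_{u,v\in V}\Big[2n\sum_er(u,e)+2\sum_{a,e}r(a,e)\Big]
=4n^2\sum_{a,e}r(a,e)\le8\Delta n^2Z\,\sE(f).
\]
The bounds on $\rel$ and $\mix$ now follow as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
Translation by an even subset of $D$ permutes $\sC_0$ and preserves $w_D$. We first deduce that, for even $S,S'\subseteq D$,
\begin{equation}\label{eq:sub}
q_D(S\sd S')\le q_D(S)+q_D(S').
\end{equation}
Let $y_1,y_2,y_3,y_4$ be the values of $f$ at $F$, $F\sd S$, $F\sd S\sd S'$ and $F\sd S'$. Then
\[
(y_1-y_3)^2+(y_2-y_4)^2\le(y_1-y_2)^2+(y_2-y_3)^2+(y_3-y_4)^2+(y_4-y_1)^2,
\]
since the right side exceeds the left by $(y_1-y_2+y_3-y_4)^2$. Summing over $F\in\sC_0$ with weights $w_D(F)$, and using the invariance just noted, gives twice~\eqref{eq:sub}.

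Next let $S\subseteq D$ be a path or cycle, with successive vertices $a=v_0,v_1,\dots,v_k$. Its first $i$ edges form a set $S_i\in\sC_{av_i}$. The derivation of~\eqref{eq:tel} used only that the $S_i$ are subsets of $D$ lying in $\worm$, so
\begin{equation}\label{eq:trail}
q_D(S)\le|S|\sum_{e\in S}r_D(a,e).
\end{equation}
If $S$ is a cycle, any of its $|S|$ vertices can serve as $a$, and averaging over them gives
\begin{equation}\label{eq:even}
q_D(S)\le\sum_{a\in V}\sum_{e\in S}r_D(a,e).
\end{equation}
Every even subgraph is an edge-disjoint union of cycles~\cite[Section~1.9]{Die}. By~\eqref{eq:sub}, the bound~\eqref{eq:even} therefore holds for every even $S\subseteq D$.

Finally, each component of $(V,D)$ has an even number of odd vertices, so $D$ contains a path $R$ from $u$ to $v$, which is empty if $u=v$. The set $K=D\setminus R$ is even. Write
\[
f(F\sd D)-f(F)=[f(F\sd K\sd R)-f(F\sd K)]+[f(F\sd K)-f(F)].
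\]
Invariance under translation by $K$ gives $q_D(D)\le2q_D(R)+2q_D(K)$. Apply~\eqref{eq:trail} to $R$, with $a=u$ and $|R|\le n$, and apply~\eqref{eq:even} to $K$.
\end{proof}

\begin{remark}
The exponent of $n$ in Theorem~\ref{thm:sharp} cannot be lowered. Let $G$ be the path on $\{1,\dots,n\}$ and let $f(A)=|A|$. Laziness gives $\sE(f)\le1/4$. As $x\to1$, the law of $f$ under $\pi$ tends to that of $|X-Y|$, where $X$ and $Y$ are independent uniform vertices, and
\[
\var|X-Y|=\frac{n^2-1}{6}-\Big(\frac{n^2-1}{3n}\Big)^2>\frac{n^2}{18}.
\]
So $\rel\ge\var_\pi(f)/\sE(f)>2n^2/9$ for $x$ close to $1$, while Theorem~\ref{thm:sharp} gives $\rel\le16n^2$. We make no claim that the dependence on $\Delta$ is optimal.
\end{remark}

\end{document}
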